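# The Sample Complexity of Extensive-Form Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Stackelberg game* (SG), a leader who does not know the follower's payoffs can learn what to commit to by observing best responses. We study this problem in *extensive-form* SGs with perfect recall, where the follower may have exponentially many strategies and a sample shows only the leaf reached in one play. The leader knows the game except for the follower's payoffs, and ties are broken in the leader's favor and then in a fixed order. We give an algorithm that always returns an $\epsilon$-optimal commitment and uses $N^{O(m)}(L/\rho+1/\epsilon)$ samples in expectation. Here $N$ is the size of the tree, $m-1$ is the dimension of the leader's strategy space, $L$ is the bit-complexity of payoffs and chance probabilities, and $\rho$ is the smallest probability that chance assigns to a leaf. The bound is polynomial for every fixed $m$ and needs no margin, volume or non-degeneracy assumption. A variant has expected regret $N^{O(m)}L/\rho$ over any horizon. We also prove that the exponent must grow linearly with $m$, and that the terms $L/\rho$ and $1/\epsilon$ are each necessary once $L$ is large enough to encode $\rho$ and $\epsilon$.

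## 1 Introduction

In a Stackelberg game, a *leader* announces a randomized strategy and a *follower* best responds (Conitzer and Sandholm, 2006). A good commitment depends on the follower's payoffs, which the leader rarely knows. It is therefore natural to ask how many interactions are needed to learn one.

Letchford et al. (2009) and Peng et al. (2019) studied this question for normal-form games. Bacchiocchi et al. (2024) removed the assumptions of those works and showed that the precision of the sampled strategies must be controlled. Their sample bound is polynomial in the bit-complexity $L$ of the payoffs. It is also polynomial in the size of the game when either player has a fixed number of actions.

Many applications of commitment are sequential. An intruder probes a patrol and then decides whether to attack, and a buyer inspects a product before bargaining. Such interactions are extensive-form games, and they raise two obstacles. First, the follower may have exponentially many strategies. Second, the leader never sees the follower's strategy, only a *play-out*: a single path through the tree. Some decisions of the follower are reached with probability $2^{-\Omega(L)}$ under *every* commitment, and yet they determine where the optimal commitment lies.

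We show that both obstacles can be overcome. Consider a tree with $N$ nodes in which the leader's strategies form a polytope of dimension $m-1$. Let $\rho$ be the smallest probability that chance assigns to a leaf, so that $\rho=1$ without chance moves. In the model of Section 2, our algorithm uses $N^{O(m)}L/\rho$ play-outs in expectation to build a list of $N^{O(m)}$ commitments that contains an *exactly* optimal one. Another $N^{O(m)}/\epsilon$ play-outs select an $\epsilon$-optimal member of the list (Theorem 4.5). To our knowledge, this is the first bound for general game trees that is polynomial in these quantities for every fixed $m$. Theorem 3.1 shows that each of $N^{\Omega(m)}$, $L/\rho$ and $1/\epsilon$ is necessary on some family of games.

The main idea is to learn something equivalent to the best response without observing it. We join each commitment to a fixed one by a path along which the *rate of change* of the follower's utility depends only on frequently reached leaves. Integrating along the path gives a lottery over leaves that the leader can compute, and that the follower values exactly as much as the true best response. We prove that this lottery is a piecewise linear function of the commitment with $N^{O(m)}$ pieces, and we show how to find the vertices of those pieces.

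In short, events that are rare because of the *leader's* randomization do not obstruct learning, while events that are rare because of *chance* do.

## 2 Preliminaries

An *extensive-form SG* is a two-player game tree with $N$ nodes, chance moves, information sets and perfect recall. Let $Z$ be the set of leaves, and let $u_\ell,u_f\in(\mathbb Q\cap[0,1])^Z$ be the payoffs of the leader and the follower. Let $c(z)>0$ be the product of the chance probabilities on the path to $z$, and let $\rho:=\min_z c(z)$.

We represent the leader's strategies by realization plans $x$, writing $x(z)$ for the probability that $x$ takes all the leader's actions on the path to $z$. These plans form a polytope $X$ whose vertices are the pure strategies, which are $0/1$ vectors (von Stengel, 1996). We set $m:=\dim X+1$ and assume $m\ge2$. Thus $m=1+\sum_I(|A(I)|-1)\le N$, where $I$ ranges over the leader's information sets and $A(I)$ is the set of actions at $I$. In a normal-form game, $m$ is the number of leader's actions.

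Our upper bounds also hold when $X$ is the convex hull of a given list of pure strategies. In that case $m$ is at most the length of the list, however often the leader moves.

A follower's strategy $y$ selects an action at each of the follower's information sets. We set $y(z)=1$ if $y$ takes all the follower's actions on the path to $z$, and $y(z)=0$ otherwise. The distribution over leaves and the pair of expected utilities are
$$\omega(x,y):=\big(c(z)x(z)y(z)\big)_{z\in Z},\qquad U(x,y):=\big(\langle u_f,\omega(x,y)\rangle,\ \langle u_\ell,\omega(x,y)\rangle\big).$$
We order $\mathbb R^2$ lexicographically, by $\succeq$. A strategy $y$ is *optimal at $x$* if it maximizes $U(x,y)$. This means that it is a best response and breaks ties in the leader's favor.

Optimal strategies are found by backward induction. For an action $a$ at a follower's information set $I$, let
$$V_{Ia}(x):=\sum_{z}c(z)x(z)\big(u_f(z),u_\ell(z)\big)+\sum_{I'}V_{I'}(x),\qquad V_I(x):=\max_{a\in A(I)}V_{Ia}(x).\tag{1}$$
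The sums range over the leaves $z$ and the follower's information sets $I'$ whose last preceding follower's move is $(I,a)$. A strategy is optimal exactly when it plays a maximizer in (1) at every information set that its own earlier actions allow.

We assume that remaining ties are resolved by a fixed, possibly unknown, order of the actions. The *response* $y^\star(x)$ plays the first maximizer at every $I$. We write $(F(x),u_\ell(x)):=U(x,y^\star(x))$. The follower's value $F$ is a maximum of linear functions, so it is convex. These definitions make sense for every real vector $x$, and $y^\star$ is invariant under positive scaling. A commitment $x\in X$ is *$\epsilon$-optimal* if $u_\ell(x)\ge \mathrm{OPT}-\epsilon$, where $\mathrm{OPT}:=\max_{x\in X}u_\ell(x)$.

**Learning from play-outs.** The leader knows the game except for $u_f$. A *sample* is a call to `Oracle`$(x)$, which returns an independent leaf drawn from $\omega(x,y^\star(x))$. The *regret* of commitments $x_1,\dots,x_T$ is $\sum_t(\mathrm{OPT}-u_\ell(x_t))$. For comparison, we also consider the stronger *strategy oracle*, which returns the whole vector $(y^\star(x)(z))_{z\in Z}$.

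**On the representation of numbers.** The bit-complexity of a fraction is the total length of its numerator and denominator. That of a vector is the maximum over its entries. Each payoff and each probability of a chance move has bit-complexity at most $L$, and the leader knows $L$.

## 3 State of the art and its limits in extensive-form SGs

### 3.1 Algorithms for one-shot games

For normal-form games with $n$ follower's actions, Bacchiocchi et al. (2024) learn an optimal commitment with probability $1-\zeta$ from $\widetilde O\big(n^2(m^7L\log(1/\zeta)+\binom{m+n}{m})\big)$ samples. Their algorithm locates separating hyperplanes by binary search. It certifies a best-response region by querying near its vertices, which is sound because the commitments that produce a given observation form a convex set.

Bollini et al. (2026) apply this procedure type by type in Bayesian SGs where the follower's type is revealed. The follower moves only once in those games, so a decision of one type does not influence any other decision.

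### 3.2 Play-outs hide decisions that matter

Suppose the leader secretly picks an action in $\{0,1,2\}$ with probabilities $(p_0,p_1,p_2)$. Write $s=p_1+p_2$ and $r=p_1/s$. The follower chooses *quit*, *out* or *in*, and the leader earns $1$ after *in* and $0$ otherwise. After *out*, the follower learns whether the action was $0$, and if it was not, may bet that it was $1$. For a tiny $\delta>0$ and an unknown $\theta\in[1/3,2/3]$, choose the payoffs so that the three options are worth, before normalization,
$$\textit{quit: }2s-\delta,\qquad \textit{out: }s\max\{0,r-\theta\},\qquad \textit{in: }s\Big(\frac{r-\theta}{2}+\delta\Big)-\delta^3 .$$

The follower plays *in* at $(s,r)=(\delta/2,\theta)$, and never does so unless $|r-\theta|<2\delta$. So the leader must learn the threshold $\theta$ of the bet. However, the follower quits whenever $s>\delta$. No commitment therefore reaches the bet with probability above $\delta$, which can be $2^{-\Omega(L)}$.

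Waiting to see the bet takes exponentially many samples. Ignoring the bet invalidates the vertex test, since the commitments that induce *out* form a non-convex set. Yet $\theta$ does leave a visible trace: the curve on which *quit* and *out* are tied bends at $r=\theta$. Section 4 shows how to exploit such traces in every game.

### 3.3 What no algorithm can achieve

**Theorem 3.1.** *For each item below there is a family of games, differing only in $u_f$, with the following property. If an algorithm uses at most $T$ samples and returns an $\epsilon$-optimal commitment with probability at least $2/3$ in every game of the family, then $T$ satisfies the stated bound. Except in (iv), $\epsilon=1/2$.*

*(i) For all $m,k\ge2$, with $N\le2m^2k$, $L=O(\log mk)$ and $\rho=\frac1{m-1}$: $\ T\ge\frac23k^{m-1}-1$.*

*(ii) For all $m\ge2$, with $N=3m$, $L=O(\log m)$, $\rho=\frac1{m-1}$ and a follower who makes one binary decision: $\ T\ge\frac23\,2^{m-1}-1$.*

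*(iii) For all integers $R\ge2$ and $M\ge\max\{R^2,81\}$, with $m=2$, $N=O(1)$, $L=O(\log M)$ and $\rho=1/R$: $\ T\ge\frac{R}{20}\log_2M$.*

*(iv) For every integer $1/\epsilon\ge8$, with $m=3$, $N=O(1)$, $L=O(\log(1/\epsilon))$ and $\rho=1$: $\ T\ge\frac1{12\epsilon}$.*

*(v) For all $h\ge1$, with $m=2$, $L=O(h)$ and a follower who controls a finite-horizon Markov decision process with $O(h)$ states: $\ T\ge\frac23\,2^{h-1}-1$.*

*Items (i), (ii) and (v) hold even for the strategy oracle.*

Item (i) gives $\Omega(N^{m-1})$ for fixed $m$, and $N^{\Omega(m)}$ whenever $k\ge m$. By (ii), a small follower does not make the problem easy, in contrast with normal-form games. Item (iii) gives $\Omega(L/\rho)$. Item (iv) implies that singling out an exactly optimal commitment takes $2^{\Omega(L)}$ play-outs. By (v), the size of the tree cannot be replaced by the size of a compact description.

## 4 Learning an optimal commitment from play-outs

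Our algorithm covers the leader's strategy space with polytopes on which the follower's value $F$ is provably linear. One of their vertices is an optimal commitment.

Section 4.1 constructs an observable certificate of linearity. Section 4.2 gives the main procedure, `Learn-From-Play`. Sections 4.3 to 4.5 describe its subroutines `Find-Vertex`, `Label` and `Probe`, each of which calls the next. The proofs are in Appendix C.

### 4.1 Equivalent lotteries

A *chamber* is a tuple $(b_1,\dots,b_m)$ of points of $X$ such that each $m!\,b_k$ is an integer vector and
$$b_k(z)>0\ \Longrightarrow\ b_l(z)\ge1/m\qquad\text{for all }z\in Z\text{ and }l\le k.\tag{2}$$

**Lemma 4.1.** *The polytope $X$ is covered by the convex hulls of at most $(m!)^2$ chambers.*

Fix a chamber, and identify $p\in\mathbb R^m$ with $\sum_kp_kb_k$. We work in the solid simplex $S:=\{p\ge0:\sum_kp_k\le1\}$, whose points with coordinate sum $1$ are commitments.

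We reach a point $p\ge0$ from the origin by raising one coordinate at a time. The *$k$-th leg* of this path consists of the points
$$p^{k,t}:=(p_1,\dots,p_{k-1},t,0,\dots,0),\qquad 0<t<p_k .$$
On this leg, the follower's value changes at a rate determined by what the response does against $b_k$. By (2), the leader plays toward all the leaves involved with probability at least $1/m$. We define the *equivalent lottery*
$$\mu(p):=\sum_{k=1}^m\int_0^{p_k}\omega\big(b_k,y^\star(p^{k,t})\big)\,dt\ \in\mathbb R^Z .$$

**Lemma 4.2.** *For every $p\ge0$, we have $\langle u_f,\mu(p)\rangle=F(p)$.*

The lottery $\mu(p)$ need not be the outcome of any follower's strategy, and $\mu$ need not be continuous. Nevertheless, it has few linear pieces.

Let $K:=m!\,2^{3NL}$. Let $\mathcal A$ be the arrangement of all affine hyperplanes of $\mathbb R^m$ defined by an equation whose coefficients, including the constant term, are integers of absolute value at most $2K^2$. The algorithm never enumerates $\mathcal A$. A point is *generic* if it lies on no hyperplane of $\mathcal A$.

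**Lemma 4.3.** *The simplex $S$ is the union of at most $N^{42m}$ full-dimensional polytopes with disjoint interiors, called pieces. Each piece has at most $N^{12m}$ vertices, and its facets lie on hyperplanes of $\mathcal A$. For each piece there is a matrix $J$, its label, such that $\mu(p)=Jp$ in its interior.*

On a piece with label $J$, the gradient of $F$ is $J^\top u_f$. The leader cannot evaluate this vector, but knows that *equal labels imply equal gradients*. The converse may fail, and the pieces that share a label may have a non-convex union.

### 4.2 `Learn-From-Play`

Algorithm 1 has two phases. The first collects, for each label $J$, a set $\mathcal V_J$ of vertices of pieces with that label. It stops when the convex hulls of these sets cover $S$.

The second phase compares the resulting candidates. For a candidate $x$, let $Z_x$ be the set of leaves seen so far under $x$ in this phase, and put
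$$\mathrm{lo}(x):=\sum_{z\in Z_x}c(z)x(z)u_\ell(z),\qquad \mathrm{gap}(x):=1-\sum_{z\in Z_x}c(z)x(z).$$

**Algorithm 1** `Learn-From-Play`$(\epsilon)$

1. Set $\mathcal C\gets\varnothing$. For each chamber of Lemma 4.1, run Steps 2 to 4.
2. Start with all the sets $\mathcal V_J$ empty.
3. While $\bigcup_J\mathrm{conv}(\mathcal V_J)\ne S$:
   - (a) choose a generic $p\in S$ outside this union, and set $J\gets$ `Label`$(p)$;
   - (b) choose $\eta$ with $\langle\eta,p\rangle>\langle\eta,v\rangle$ for all $v\in\mathcal V_J$;
   - (c) add `Find-Vertex`$(p,J,\eta)$ to $\mathcal V_J$.
4. Add to $\mathcal C$ all stored points whose coordinates sum to $1$.
5. (Second phase.) Repeat: choose $x\in\mathcal C$ maximizing $\mathrm{lo}(x)+\mathrm{gap}(x)$. If $\mathrm{gap}(x)\le\epsilon$, return $x$. Otherwise add `Oracle`$(x)$ to $Z_x$.

The call in Step 3(c) returns a vertex that is at least as far as $p$ in direction $\eta$, so it is new to $\mathcal V_J$. The hull of $\mathcal V_J$ may cut through pieces with other labels. This does no harm, because $F$ is linear on the whole hull.

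**Lemma 4.4.** *In each chamber, Step 3 ends after at most $N^{54m}$ iterations. At the end of the first phase, for every $x\in X$ there is $v\in\mathcal C$ with $u_\ell(v)\ge u_\ell(x)$.*

Combining this lemma with the guarantees of the subroutines gives our main result.

**Theorem 4.5.** *In the model of Section 2, the following hold for every game and every $\epsilon\in(0,1)$.*

*(a) The first phase of Algorithm 1 uses $N^{O(m)}L/\rho$ samples in expectation. It produces a list of $N^{O(m)}$ commitments that always contains an optimal one.*

*(b) Algorithm 1 uses $N^{O(m)}(L/\rho+1/\epsilon)$ samples in expectation, and its output is always $\epsilon$-optimal.*

*(c) If the stopping test in Step 5 is removed, the expected regret is at most $N^{O(m)}L/\rho$ for every horizon.*

The algorithm is deterministic, and only the oracle is random. Restarting it whenever it exceeds twice the bound in (b) gives termination with probability $1-\zeta$, at the cost of a factor $2\lceil\log_2(1/\zeta)\rceil$. For fixed $m$, the running time is polynomial as well (Appendix E).

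**Corollary 4.6.** *With the strategy oracle, an exactly optimal commitment can be learned deterministically with $N^{O(m)}L$ queries. When $u_f$ is known, one can be computed in polynomial time for every fixed $m$.*

The constant in the exponent is large and we have not optimized it, so these results do not improve the known bounds for normal-form games. Theorem 3.1 shows that the three ingredients of our bound are necessary separately. We do not claim a lower bound on their products.

### 4.3 `Find-Vertex`

In a convex region, one reaches a vertex by walking to a facet, then within that facet, and so on. In a non-convex union this fails: a binary search within a facet's hyperplane may jump to a place where the facet no longer exists. We therefore follow the *jump* of the region's indicator function across the hyperplane, then the jump of that jump, and so on.

A *flat* is $\mathbb R^m$ or a nonempty intersection of hyperplanes of $\mathcal A$. A point of a flat $E$ is *generic in $E$* if every hyperplane of $\mathcal A$ through it contains $E$.

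**Algorithm 2** `Find-Vertex`$(p,J,\eta)$

1. Set $E_m\gets\mathbb R^m$ and $v_m\gets p$. For generic $q$, let $g_m(q):=1$ if $q\in S$ and `Label`$(q)=J$, and $g_m(q):=0$ otherwise.
2. For $k=m,\dots,1$:
   - (a) choose a nonzero integer vector $e_k$ parallel to $E_k$, with $\langle\eta,e_k\rangle\ge0$, such that the line $v_k+\mathbb Re_k$ meets no flat of dimension at most $k-2$ contained in $E_k$;
   - (b) find by bisection a time $t\in(0,2)$ at which $g_k(v_k+te_k)$ jumps, and set $v_{k-1}\gets v_k+te_k$;
   - (c) let $E_{k-1}$ be the intersection of $E_k$ with a hyperplane of $\mathcal A$ that passes through $v_{k-1}$ and does not contain $E_k$;
   - (d) for $q$ generic in $E_{k-1}$, let $g_{k-1}(q):=\lim_{\delta\downarrow0}\big[g_k(q-\delta e_k)-g_k(q+\delta e_k)\big]$.
3. Return $v_0$.

**Lemma 4.7.** *Let $p\in S$ be a generic point with label $J$ and bit-complexity $m^{O(1)}\log K$. Algorithm 2 returns a vertex $v$ of a piece with label $J$ such that $\langle\eta,v\rangle\ge\langle\eta,p\rangle$. It makes $m^{O(m)}\log K$ calls to `Label`, at generic points of bit-complexity $m^{O(m)}\log K$.*

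### 4.4 `Label`

To compute a label, we find the times at which the integrand of $\mu$ changes on each leg. A *critical form* of leg $k$ is a linear function
$$\tau(q)=-(a_1q_1+\dots+a_{k-1}q_{k-1})/a_k,\qquad a_l\in\mathbb Z,\quad |a_l|\le K,\quad a_k\ne0 .$$
Every change happens at the value of a critical form, and at a generic point that value identifies the form.

The procedure keeps the forms it has found in sets $\mathcal T_k$, shared by all calls within a chamber. This reuse makes the final bound linear in $L$. Initially, $\mathcal T_k$ contains $q\mapsto0$ and $q\mapsto q_k$.

**Algorithm 3** `Label`$(p)$

1. For $k=1,\dots,m$:
   - (a) split $(0,p_k)$ into intervals at the values $\tau(p)$ with $\tau\in\mathcal T_k$;
   - (b) call `Probe`$(p^{k,t},k)$ for $t$ just inside both ends of each interval;
   - (c) if the two answers differ for some interval, find by bisection a time in it at which the answer changes, add the critical form with that value to $\mathcal T_k$, and go back to (a).
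2. Return the matrix of the map $q\mapsto\sum(\tau^+(q)-\tau^-(q))\,\omega$. The sum ranges over the final intervals $(\tau^-(p),\tau^+(p))$ of all legs, and $\omega$ is the answer on that interval.

Testing only the two ends is enough. A revealed-preference argument shows that if the visible behavior agrees at both ends, then the follower does not switch in between.

**Lemma 4.8.** *For generic $p\in S$, Algorithm 3 returns the label of the piece containing $p$. Within one chamber, $r$ calls at points of bit-complexity at most $B$, where $B\ge\log K$, make $N^{O(m)}(r+B)$ calls to `Probe` in total.*

### 4.5 `Probe`

This is the only part of the first phase that draws samples.

**Algorithm 4** `Probe`$(q,k)$

1. Call `Oracle`$(q/\|q\|_1)$ until the set $Z'$ of leaves seen satisfies $\sum_{z\in Z'}c(z)b_k(z)=1$.
2. Return the vector equal to $c(z)b_k(z)$ on $Z'$ and to $0$ elsewhere.

**Lemma 4.9.** *Let $q\ge0$ be nonzero and supported on the first $k$ coordinates. Algorithm 4 returns $\omega(b_k,y^\star(q))$ after at most $(m/\rho)(1+\ln N)$ samples in expectation.*

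# Appendix

- Appendix A discusses earlier work and the origin of our tools.
- Appendix B proves the lower bounds.
- Appendix C proves the results of Section 4.
- Appendix D proves the technical lemmas used in Appendix C.
- Appendix E bounds the running time.
- Appendix F treats unknown chance probabilities.

## A Related works

**Learning in Stackelberg games.** The closest works are Bacchiocchi et al. (2024) and Bollini et al. (2026). From the first we take the use of exact rational bisection under controlled bit-complexity, and the observation that vertices suffice even when some regions have zero volume. Inner approximations by convex hulls appear in Peng et al. (2019) and in Goldberg and Marmolejo-Cossío (2018).

Bollini et al. (2026) obtain $\widetilde O(\sqrt T)$ regret in Bayesian SGs with revealed types and an unknown prior. Their games are a special class of trees and their bound does not depend on $\rho$, so the two results are incomparable. They also show that the regret can be exponential in $L$ when the type stays hidden. Thus our assumption that the leader sees the leaf cannot simply be dropped. Bai et al. (2021) allow a follower who solves a Markov decision process, but their learner observes noisy samples of the follower's rewards.

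**Commitment in extensive-form games.** With known payoffs, computing an optimal commitment is NP-hard in general (Letchford and Conitzer, 2010). Bošanský et al. (2015) give algorithms and hardness results for several classes of trees. Kroer et al. (2018) optimize against uncertainty in the follower's payoffs, without learning.

**Counting optimal solutions.** Personnat et al. (2025) count best-response regions of Bayesian SGs with a hyperplane arrangement. In a tree, the hyperplane separating two actions depends on later choices, so that argument does not apply directly. Related counts appear in parametric optimization: see Gajjar and Radhakrishnan (2019), Hrubeš and Yehudayoff (2021), and the multi-parameter bounds in arXiv:2612.23316 and its references.

Lemma D.3 is of this kind, and we claim no novelty for its ingredients. They are the lexicographic argument behind the fractional Helly theorem (Matoušek, 2002, Section 8.1) and formula balancing (Brent, 1974).

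**Other tools.** Lemma 4.2 is an envelope identity (Milgrom and Segal, 2002). In the coordinates of the pure strategies, its path is the one used in serial cost sharing (Friedman and Moulin, 1999). Our contribution is that this path makes the integrand observable, and that the resulting function has few pieces and can be learned. The lower bounds adapt the hidden-region idea of Peng et al. (2019). Item (v) of Theorem 3.1 uses the iterated tent map, as in Telgarsky (2016).

## B Proof of Theorem 3.1

We give the follower's payoffs before normalization. In each family, one positive affine map brings them into $[0,1]$ with the stated bit-complexity.

Except in (iv), the follower's first decision is between *in* and *out*, and the leader earns $1$ after *in* and $0$ after *out*. The games are indexed by a parameter $\theta$ with $M$ possible values. Let $X_\theta$ be the set of commitments at which *in* is a best response in game $\theta$. We show that these sets are nonempty and pairwise disjoint. The $\frac12$-optimal commitments of game $\theta$ are then exactly those in $X_\theta$.

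In (i), (ii) and (v), the follower's behavior outside $X_\theta$ does not depend on $\theta$. Fix all the randomness, and run the algorithm against a follower who always plays *out*. This run queries or outputs at most $T+1$ commitments. If $X_\theta$ contains none of them, the run in game $\theta$ is identical and fails. Averaging over $\theta$ gives $(T+1)/M\ge2/3$.

**Item (i).** Let $n=m-1$. The leader secretly picks an action in $\{0,\dots,n\}$ according to $p$. After *out*, chance shows the follower a uniform $i\in\{1,\dots,n\}$, and the follower picks $j\in\{0,\dots,k\}$. The follower gets $2j$ if the leader played $i$, gets $-j^2$ if the leader played $0$, and gets $0$ otherwise. So *out* is worth $\frac1n\sum_i\max_j(2jp_i-j^2p_0)$.

For $\theta\in\{\frac12,\frac32,\dots,k-\frac12\}^n$, let *in* end the game and be worth
$$\frac1n\Big[\frac{p_0}4+\sum_i\Big(2\theta_ip_i-\big(\theta_i^2+\tfrac14\big)p_0\Big)\Big].$$
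For $j=\theta_i\pm\frac12$, we have
$$2jp_i-j^2p_0=2\theta_ip_i-\big(\theta_i^2+\tfrac14\big)p_0\pm(p_i-\theta_ip_0).$$
Hence $p\in X_\theta$ implies $\sum_i|p_i-\theta_ip_0|\le p_0/4$. This forces $p_0>0$ and determines $\theta$. If $p_i=\theta_ip_0$ for all $i\ge1$, these values of $j$ are optimal, so $p\in X_\theta$. Thus $M=k^{m-1}$, and $N=1+m(3+n(k+2))\le2m^2k$.

**Item (ii).** Let $n=m-1$ and $\theta\in\{0,1\}^n$. The follower moves first, and *out* pays the follower $1-\frac1{3n}$. After *in*, chance announces a uniform $i\in\{1,\dots,n\}$ and the leader picks a bit. The follower gets $1$ if the bit is $\theta_i$, and $0$ otherwise. Then $X_\theta$ consists of the commitments whose $n$ error probabilities sum to at most $1/3$. These sets are nonempty and disjoint, $M=2^{m-1}$, and $N=3n+3$.

**Item (iii).** The leader secretly picks a bit, equal to $1$ with probability $r$. Let $\theta\in\{1/M,2/M,\dots,1\}$. After *out*, with probability $1-1/R$ the game ends with payoff $0$. Otherwise, the follower chooses between payoff $0$ and a bet that pays the leader's bit minus $\theta$. So *out* is worth $\max\{0,r-\theta\}/R$. Let *in* be worth $\big(\frac{r-\theta}2+\frac1{8M}\big)/R$. Then the sets $X_\theta=\{r:|r-\theta|\le\frac1{4M}\}$ are nonempty and disjoint.

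Fix all the randomness, including one chance outcome for each sample. Let $b$ be the number of samples whose chance outcome is the rare one. Until *in* is played, the run depends on $\theta$ only through at most $b$ binary answers. So at most $2^b(T+1)$ commitments can be queried or output up to that moment, and the algorithm succeeds for at most that many values of $\theta$.

Put $u=T/R$. Markov's inequality gives $\Pr[b>3u]\le1/3$, and therefore $2^{3u}(T+1)\ge M/3$. Since $T+1\le R(u+1)\le R\,4^u$, we get
$$2^{5u}\ge\frac M{3R}\ge\frac{\sqrt M}3\ge M^{1/4}.$$
Taking logarithms gives the claim.

**Item (iv).** Let $\delta=4\epsilon$ and $\theta\in\{1,2\}$. The leader secretly picks an action in $\{0,1,2\}$, and the follower chooses *in* or *out*. Both players get $0$ after *out*. After $(0,\textit{in})$, the leader gets $1/2$ and the follower gets $\delta$.

After $(i,\textit{in})$ with $i\ne0$, the follower sees $i$ and decides whether the leader gets $1$ or $0$. The follower prefers the first option if $i=\theta$, and the second otherwise. The preferred option pays the follower $\delta-1$, and the other pays $\delta-2$.

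In both games, *in* is played exactly when $p_1+p_2\le\delta$. The leader then gets $\frac12+\frac12(p_\theta-p_{3-\theta})$. So $\mathrm{OPT}=\frac12+2\epsilon$, and no commitment is $\epsilon$-optimal in both games. For any commitment, the leaf distributions of the two games are within total variation distance $\delta$. Coupling the two runs gives $\delta T\ge1/3$.

**Item (v).** The leader secretly picks a bit, equal to $1$ with probability $r$. The process has two states $\mathsf a_j,\mathsf b_j$ for each $j=0,\dots,h$, and *out* leads to $\mathsf a_h$. The terminal state $\mathsf a_0$ pays the follower the leader's bit, and $\mathsf b_0$ pays $1/2$. For $j\ge1$, play moves to one of the two states with index $j-1$. At $\mathsf a_j$ the follower chooses which one. At $\mathsf b_j$ a fair coin chooses, and the follower collects $4^{-j}/2$.

The values of the states are convex functions of $r$, and they satisfy
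$$A_j=\max\{A_{j-1},B_{j-1}\},\qquad B_j=\tfrac12(A_{j-1}+B_{j-1})+\tfrac12 4^{-j}.$$
For $D_j:=A_j-B_j$, we get $D_0=r-\frac12$ and $D_j=\frac12|D_{j-1}|-\frac124^{-j}$. By induction, $D_j$ is linear between consecutive multiples of $2^{-j}$, at which it alternates between the values $\pm\frac124^{-j}$.

Now $A_h=\frac12(A_{h-1}+B_{h-1})+\frac12|D_{h-1}|$. So the slope of $A_h$ jumps by at least $2^{1-h}$ at each odd multiple $\theta\in(0,1)$ of $2^{-h}$. Let $\sigma$ be the average of the two one-sided slopes at $\theta$. Convexity gives
$$A_h(r)\ge A_h(\theta)+\sigma(r-\theta)+2^{-h}|r-\theta|.$$
Let *in* be worth $A_h(\theta)+\sigma(r-\theta)+\frac124^{-h}$. Then $\theta\in X_\theta\subseteq\{r:|r-\theta|\le2^{-h-1}\}$, so the sets are disjoint and $M=2^{h-1}$. All numbers involved are dyadic with $O(h)$ bits. ∎

## C Omitted proofs

### C.1 Proofs for Section 4.1

**Proof of Lemma 4.1.** Triangulate $X$ without adding vertices. Some projection onto $m-1$ coordinates is injective on the affine hull of $X$. It maps each maximal simplex to a $0/1$ simplex in the unit cube, of volume at least $1/(m-1)!$. Hence there are at most $(m-1)!$ maximal simplices.

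For each such simplex and each ordering $s_1,\dots,s_m$ of its vertices, let $b_k$ be the average of $s_k,\dots,s_m$. The hulls of these tuples form the barycentric subdivision, so they cover $X$. If $b_k(z)>0$, then $s_i(z)=1$ for some $i\ge k$. This gives $b_l(z)\ge1/m$ for all $l\le k$. ∎

**Proof of Lemma 4.2.** The function $t\mapsto F(p^{k,t})$ is continuous and piecewise linear. Fix a time $t_0$ at which it is differentiable, and let $y=y^\star(p^{k,t_0})$. The affine function $t\mapsto\langle u_f,\omega(p^{k,t},y)\rangle$ lies below it and touches it at $t_0$. So the derivative at $t_0$ is $\langle u_f,\omega(b_k,y)\rangle$. Integrate over the $m$ legs and use $F(0)=0$. ∎

**Proof of Lemma 4.3.** Let $p$ have positive coordinates. By Lemma D.1, the region $\mathcal R_y=\{q:y^\star(q)=y\}$ is convex, so it meets each leg in an interval. The *itinerary* of $p$ lists, for each leg and in order, the responses whose interval has positive length. By Corollary D.4 with $d=r=1$, each list has at most $N^9$ entries. We pad each list with a symbol $\bot$ at both ends.

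*Step 1: convexity and linearity.* Suppose $y$ is the response on the interval $(\alpha,\beta)$ of leg $k$ of $p$, and on the interval $(\alpha',\beta')$ of leg $k$ of $p'$. Let $\lambda\in[0,1]$. By convexity of $\mathcal R_y$, it is also the response on the interval
$$\big(\lambda\alpha+(1-\lambda)\alpha',\ \lambda\beta+(1-\lambda)\beta'\big)$$
of leg $k$ of $\lambda p+(1-\lambda)p'$. Adjacent intervals remain adjacent under this interpolation.

Let $D(k,y,y')$ be the set of points whose $k$-th list has $y$ immediately followed by $y'$, where one of the two may be $\bot$. It follows that this set is convex.

No response occurs twice in a list. So the class $P$ of points with a given itinerary is the intersection of the sets $D(k,y,y')$ over its consecutive pairs, and $P$ is a convex cone. On $P$, the switching times $0=t_{k,0}<t_{k,1}<\dots<t_{k,n_k}=p_k$ respect convex combinations and positive scaling. They are therefore linear functions of $p$. If $y_{k,j}$ is the $j$-th response on leg $k$, then
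$$\mu(p)=\sum_{k,j}\big(t_{k,j}(p)-t_{k,j-1}(p)\big)\,\omega(b_k,y_{k,j}),$$
which is linear on $P$. We define the pieces to be the sets $\overline P\cap S$ for the classes $P$ with nonempty interior.

*Step 2: the number of pieces.* By Lemma D.2, the number of classes is at most the number of $m$-tuples $\big(D(k_l,y_l,y'_l)\big)_{l\le m}$, with repetitions allowed, that have a common point. There are at most $(3m)^m$ choices for the legs $k_l$ and for the positions of $\bot$.

Fix these choices. Apart from the entries equal to $\bot$, the tuple $(y_l)_{l\le m}$ is a value of the map
$$(p,t_1,\dots,t_m)\in\mathbb R^{2m}\ \longmapsto\ \big(y^\star(p^{k_l,t_l})\big)_{l\le m}.$$
By Corollary D.4, this map has at most $(mN^9)^{2m}\le N^{20m}$ values. The same holds for $(y'_l)_{l\le m}$. Since $m\le N$ and $N\ge3$, there are at most $(3m)^mN^{40m}\le N^{42m}$ classes.

*Step 3: facets lie in $\mathcal A$.* Fix an open cell of $\mathcal A$ in the positive orthant, and fix a leg $k$. Consider the critical forms of leg $k$ together with $p\mapsto p_k$. The difference of two distinct such forms is proportional to a nonzero integer form with coefficients at most $2K^2$ in absolute value. So, throughout the cell, their values are distinct and keep the same order.

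By Lemma D.1, $y^\star(p^{k,t})$ is determined by the signs of $\langle a,p^{k,t}\rangle$ over the integer vectors $a$ with $\|a\|_\infty\le K$. If $a_k=0$, this sign is constant on the cell. Otherwise, it is determined by the position of $t$ relative to the value of a critical form. So the response between two consecutive values is the same throughout the cell, and so is the itinerary. Every piece is thus a convex union of closed cells of $\mathcal A$.

*Step 4: the number of vertices.* Let $P$ be a class with nonempty interior. Restrict the conditions of Lemma D.1 for $y_{k,j}$ to the space $\mathbb R^k$ of the first $k$ coordinates. Replace each condition by the weak inequality on its first component that is not identically zero. If both components vanish, the condition always holds, because $y_{k,j}$ occurs, and we drop it.

This defines a polyhedron $C_{k,j}\subseteq\mathbb R^k$ with at most $N$ inequalities. It contains $\mathcal R_{y_{k,j}}\cap\mathbb R^k$, and every point at which all the inequalities are strict lies in $\mathcal R_{y_{k,j}}$.

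Let $P'$ be the set of $p$ that satisfy, for all $k$ and $j$,
$$t_{k,j-1}(p)\le t_{k,j}(p),\qquad p^{k,t_{k,j-1}(p)}\in C_{k,j},\qquad p^{k,t_{k,j}(p)}\in C_{k,j}.$$
Then $P\subseteq P'$. Conversely, a point $p\in P'$ lies in $P$ unless one of its intervals has length zero, or a form defining some $C_{k,j}$ vanishes on the whole corresponding interval. In the latter case, that form has zero $k$-th coefficient and vanishes at $p$. Both exceptions confine $p$ to finitely many hyperplanes, so $P'=\overline P$.

The piece $P'\cap S$ is therefore defined by at most $mN^9(2N+1)+1\le N^{12}$ inequalities. Hence it has at most $N^{12m}$ vertices. ∎

### C.2 Proofs for `Learn-From-Play`

**Proof of Lemma 4.4.** By Lemma 4.7 and the choice of $\eta$, each iteration adds to $\mathcal V_J$ a new vertex of a piece with label $J$. By Lemma 4.3, this can happen at most $N^{54m}$ times.

Let $F_J(q):=\langle u_f,Jq\rangle$. By Lemma 4.2 and the continuity of $F$, we have $F=F_J$ on every piece with label $J$. Pieces have nonempty interior and $F$ is convex, so $F_J\le F$ everywhere. Hence the set $\{F=F_J\}$ is convex. It contains $\mathcal V_J$, and therefore also its convex hull.

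Let $x\in X$ and $y=y^\star(x)$. In a chamber containing $x$, we can write $x=\sum_v\alpha_vv$ as a convex combination, with positive weights, of points of a single set $\mathcal V_J$. The coordinates of $x$ sum to $1$, so the same holds for each $v$, and $v\in\mathcal C$.

We have $\langle u_f,\omega(v,y)\rangle\le F(v)$ for each $v$, and both sides average to $F(x)$. So $y$ is a best response at each $v$. Since ties favor the leader,
$$\sum_v\alpha_vu_\ell(v)\ge\sum_v\alpha_v\langle u_\ell,\omega(v,y)\rangle=u_\ell(x).$$
Some $v$ therefore satisfies $u_\ell(v)\ge u_\ell(x)$. ∎

We will use the following fact twice. It holds because the highest nonzero term dominates the others.
$$\text{If }a_0,\dots,a_r\text{ are integers, not all zero, and }M>\max_i|a_i|\text{ is an integer, then }\textstyle\sum_ia_iM^i\ne0.\tag{3}$$

**Proof of Theorem 4.5.** We first specify the point chosen in Step 3(a). All stored points are vertices of $\mathcal A$, so they have bit-complexity $m^{O(1)}\log K$ by Cramer's rule. Consider the hyperplanes spanned by stored points and vertices of $S$. Each open cell of this auxiliary arrangement is contained in, or disjoint from, each set $\mathrm{conv}(\mathcal V_J)$.

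If $S$ is not covered, some open cell inside $S$ is disjoint from all these hulls. Take $m+1$ affinely independent vertices of that cell, and combine them with weights proportional to $1,M,\dots,M^m$. By (3), the result is generic for an explicit $M=2^{m^{O(1)}\log K}$. Its bit-complexity is $m^{O(1)}\log K$, as Lemma 4.7 requires. In particular, the precision does not grow from one iteration to the next.

By Lemmas 4.4 and 4.7, each chamber needs $N^{O(m)}\log K$ calls to `Label`, at points of bit-complexity $m^{O(m)}\log K$. We have $\log K=O(NL+m\log m)$, and there are at most $(m!)^2$ chambers. By Lemma 4.8, the first phase makes $N^{O(m)}L$ calls to `Probe`. Lemmas 4.9 and 4.4 now give (a).

In the second phase, every leaf $z\in Z_x$ has probability exactly $c(z)x(z)$ under $x$. Hence
$$\mathrm{lo}(x)\le u_\ell(x)\le\mathrm{lo}(x)+\mathrm{gap}(x),$$
and $\mathrm{gap}(x)$ is the probability that the next sample at $x$ enlarges $Z_x$. Since $\mathcal C$ contains an optimal commitment, the candidate $x_t$ chosen in round $t$ satisfies
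$$\mathrm{OPT}\le\mathrm{lo}(x_t)+\mathrm{gap}(x_t)\le u_\ell(x_t)+\mathrm{gap}(x_t).$$
So the output is $\epsilon$-optimal.

The sets $Z_x$ are enlarged at most $N|\mathcal C|$ times in total. Therefore $\mathbb E\big[\sum_t\mathrm{gap}(x_t)\big]\le N|\mathcal C|$, where the sum ranges over the rounds that draw a sample. With the stopping test, each term exceeds $\epsilon$. The second phase then draws at most $N|\mathcal C|/\epsilon$ samples in expectation, which proves (b).

Without the test, the expected regret of the second phase is at most $N|\mathcal C|$. Each sample of the first phase adds at most $1$ to the regret, which proves (c). ∎

**Proof of Corollary 4.6.** One call to the strategy oracle implements `Probe`, and one call evaluates a candidate exactly. When $u_f$ is known, this oracle is computed by (1), and Theorem E.1 bounds the remaining work. ∎

### C.3 Proof for `Find-Vertex`

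**Proof of Lemma 4.7.** We prove two properties by downward induction on $k$.

1. On the generic points of $E_k$, the function $g_k$ is an integer combination of indicators of $k$-dimensional faces, contained in $E_k$, of pieces with label $J$.
2. The point $v_k$ is generic in $E_k$, and $g_k(v_k)\ne0$.

Both hold for $k=m$, because a generic point of $S$ lies in exactly one piece. Assume they hold for some $k\ge1$. Let $B\ge\log K$ bound the bit-complexity of all the vectors chosen so far.

*The direction.* Let $f_1,\dots,f_k$ be integer vectors of bit-complexity $m^{O(1)}B$ that form a basis of the directions of $E_k$. Consider a flat of dimension at most $k-2$ inside $E_k$. It does not contain $v_k$, and the directions from $v_k$ that meet it lie in a proper subspace. In the basis $(f_i)$, these directions satisfy a nonzero integer equation with coefficients below some explicit $M=2^{m^{O(1)}B}$. By (3), the vector $e_k=\pm\sum_iM^if_i$ avoids all these equations. We choose its sign so that $\langle\eta,e_k\rangle\ge0$.

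*The jump.* Call $t$ a *crossing* if $v_k+te_k$ lies on a hyperplane of $\mathcal A$ that does not contain $E_k$. Since $v_k$ is generic in $E_k$, crossings are nonzero fractions with denominators at most $2^{m^{O(1)}B}$. At all other times the point is generic in $E_k$.

The affine hull of a face of a piece is a flat. So, by property 1, $g_k$ is constant between crossings and vanishes outside $S$. It is nonzero just after $t=0$, so $v_k\in S$. It is zero just before $t=2$, since $e_k$ is a nonzero integer vector. Lemma D.5 therefore finds a crossing at which $g_k$ jumps.

By the choice of $e_k$, the point $v_{k-1}$ is generic in the $(k-1)$-dimensional flat $E_{k-1}$. The jump means that $g_{k-1}(v_{k-1})\ne0$. This proves property 2.

*The new function.* Let $q$ be generic in $E_{k-1}$. For small $\delta>0$, the points $q\pm\delta e_k$ are generic in $E_k$, so $g_{k-1}(q)$ is well defined.

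Let $G\subseteq E_k$ be a $k$-dimensional face of a piece. The point $q$ can lie in the affine hull of a facet of $G$ only if that hull is $E_{k-1}$. If $G\cap E_{k-1}$ is a facet of $G$, then
$$\mathbf 1_G(q-\delta e_k)-\mathbf 1_G(q+\delta e_k)=\pm\mathbf 1_{G\cap E_{k-1}}(q),$$
where the sign depends only on the side of $E_{k-1}$ on which $G$ lies. Otherwise the left-hand side is zero. Summing over $G$ proves property 1.

For $k=0$, the two properties say that $v_0$ is a vertex of a piece with label $J$. No step decreases $\langle\eta,\cdot\rangle$.

*The cost.* The limit in Step 2(d) is attained as soon as $\delta$ is smaller than the absolute value of every nonzero crossing on the line $q+\mathbb Re_k$. The bound on denominators gives such a $\delta$ explicitly. One evaluation of $g_k$ thus makes at most $2^{m-k}$ calls to `Label`.

Each of the $m$ iterations, and each of the at most $m$ levels of an evaluation, multiplies the bit-complexity by $m^{O(1)}$. So all points have bit-complexity $m^{O(m)}\log K$. By Lemma D.5, each of the $m$ bisections makes $m^{O(m)}\log K$ evaluations. ∎

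### C.4 Proofs for `Label` and `Probe`

**Lemma C.1.** *Let $q$ and $q'$ differ only in coordinate $k$, and suppose that $\omega(b_k,y^\star(q))=\omega(b_k,y^\star(q'))$. Then $\omega(b_k,y^\star(\cdot))$ is constant on the segment between them.*

*Proof.* Let $y=y^\star(q)$ and $y'=y^\star(q')$. The hypothesis gives $U(b_k,y)=U(b_k,y')$, so
$$U(q,y)-U(q,y')=U(q',y)-U(q',y').$$
The left side is $\succeq0$ and the right side is $\preceq0$. Both are therefore zero, and $y$ is optimal at both endpoints.

Let $q''$ lie strictly between them, and let $y''=y^\star(q'')$. The linear map $U(\cdot,y)-U(\cdot,y'')$ is $\succeq0$ at both endpoints and $\preceq0$ at $q''$. It thus vanishes at all three points. So $y$ is optimal at $q''$, and $y''$ is optimal at $q$.

Take an information set allowed by both $y$ and $y''$. There, both of their actions are maximizers at $q$ and at $q''$. Each action is the first maximizer at one of these two points, so the two actions coincide. By induction from the root, $y(z)=y''(z)$ for every leaf $z$. ∎

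**Proof of Lemma 4.8.** Let $Q$ be $K$ times the least common denominator of the entries of $p$. Then $p_k$ and the values of all critical forms at $p$ are fractions with denominators at most $Q$. By Lemma D.1, the response is constant between consecutive fractions of this kind. So Lemma D.5 applies, and "just inside an end" in Step 1(b) means at the nearest point of its grid.

Suppose Step 1(c) finds a change at time $t$. By Step 3 of the proof of Lemma 4.3, exactly one critical form takes the value $t$ at $p$. Moreover, the response changes at the value of this form throughout the cell of $\mathcal A$ that contains $p$. So the form is one of the switching times $t_{k,j}$ of the piece containing $p$. It is not yet in $\mathcal T_k$, because $t$ lies strictly inside an interval.

Hence at most $mN^{42m+9}$ forms are ever added in one chamber. Each addition costs $O(mB)$ probes for the bisection. Each pass through Step 1(b) costs $N^{O(m)}$ probes, and the number of passes is $mr$ plus the number of additions. This gives the stated total.

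When the loop ends, Lemma C.1 shows that the integrand of $\mu(p)$ is constant on each final interval. By Step 3 again, the same intervals and values describe the integrand at every point of the cell containing $p$. So the returned linear map agrees with $\mu$ on that cell, and its matrix is the label. ∎

**Proof of Lemma 4.9.** Let $y=y^\star(q)$. Every observed leaf has $y(z)=1$, and $\omega(b_k,y)$ is a probability distribution. So the stopping condition holds exactly when $Z'$ contains the support of $\omega(b_k,y)$. The output is then correct.

The commitment $q/\|q\|_1$ is a convex combination of $b_1,\dots,b_k$. By (2), each leaf in that support is drawn with probability at least $\rho/m$. While $j$ such leaves are missing, the expected wait for the next one is at most $m/(j\rho)$. Summing over $j\le N$ gives the bound. ∎

## D Additional technical lemmas

**Lemma D.1.** *Fix a chamber and a follower's strategy $y$. The set $\mathcal R_y=\{q\in\mathbb R^m:y^\star(q)=y\}$ is defined by at most $N$ conditions of the form $(f(q),g(q))\succeq0$ or $(f(q),g(q))\succ0$. Here $f$ and $g$ are linear forms with integer coefficients of absolute value at most $K$. In particular, $\mathcal R_y$ is convex.*

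*Proof.* Let $V^y_{Ia}$ be the linear map obtained from (1) by following $y$ after $(I,a)$ instead of maximizing. Let $y_I$ be the action of $y$ at $I$. By induction from the leaves, $y^\star(q)=y$ holds exactly when
$$V^y_{Iy_I}(q)-V^y_{Ia}(q)\succeq0\qquad\text{for all }I\text{ and all }a\ne y_I,$$
with strict inequality when $a$ precedes $y_I$. There are at most $N$ such conditions.

The coefficients $V^y_{Ia}(b_k)$ are partial sums of expected utilities, so they lie in $[0,1]^2$. They become integers when multiplied by $m!$ and by the denominators of all payoffs and all chance moves. This multiplier is at most $K$. Convexity holds because the sets $\{w\succeq0\}$ and $\{w\succ0\}$ are convex. ∎

**Lemma D.2.** *Let $P_1,\dots,P_n\subseteq\mathbb R^d$ be nonempty and pairwise disjoint. Suppose each $P_i$ is the intersection of a finite nonempty family $\mathcal D_i$ of convex sets. Then there are pairwise distinct subfamilies $\mathcal B_i\subseteq\mathcal D_i$ of size $\min\{d,|\mathcal D_i|\}$.*

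*Proof.* Pick one point in each $P_i$. For a convex set $C$, let $\widehat C\subseteq C$ be the convex hull of the picked points that it contains. For a nonempty $\mathcal B\subseteq\mathcal D_i$, let $\lambda(\mathcal B)$ be the lexicographically least point of the nonempty compact set $\bigcap_{C\in\mathcal B}\widehat C$. Since $\lambda(\mathcal D_i)\in P_i$, the points $\lambda(\mathcal D_i)$ are distinct.

Let $W$ be the convex set of points lexicographically smaller than $\lambda(\mathcal D_i)$. The set $W$ and the sets $\widehat C$ with $C\in\mathcal D_i$ have no common point. By Helly's theorem, at most $d+1$ of them already have none, and $W$ must be among these. Pad the others to a subfamily $\mathcal B_i$ of the required size. Then $\lambda(\mathcal B_i)=\lambda(\mathcal D_i)$, so the subfamilies are distinct. ∎

A *formula* is a binary tree whose leaves carry affine maps $\mathbb R^d\to\mathbb R^2$ and whose internal nodes are labeled $+$ or $\max$. A *plan* is a subtree that contains the root, both children of each of its $+$ nodes, and exactly one child of each of its $\max$ nodes. The value of a plan is the sum of its leaves. Let $\mathrm{Opt}_\Phi(\xi)$ be the set of plans of $\Phi$ with lexicographically largest value at $\xi$. Each level set of $\mathrm{Opt}_\Phi$ is convex, being defined by linear equations and strict lexicographic inequalities.

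**Lemma D.3.** *For formulas $\Phi_1,\dots,\Phi_r$ with at most $s$ leaves each, the tuple $(\mathrm{Opt}_{\Phi_i}(\xi))_{i\le r}$ takes at most $(rs^8)^d$ values as $\xi$ ranges over $\mathbb R^d$.*

*Proof.* Let $M(s)$ be the largest number of values for at most $d$ formulas with at most $s$ leaves each. For $r\ge d$, apply Lemma D.2 to the level sets of the tuple. It shows that
$$r\text{ formulas with at most }s\text{ leaves give at most }\binom rdM(s)\text{ values}.\tag{4}$$
It remains to prove $M(s)\le s^{8d}$. We use induction, starting from $M(1)=1$.

Let $\Phi$ have $s'$ leaves, where $2\le s'\le s$. Descend from the root through larger children until reaching a node $v$ with at most $2s'/3$ leaves. It has more than $s'/3$ leaves. We define three formulas.

- $\Phi_v$ is the subtree rooted at $v$.
- $\Phi^+$ is the sum of the subtrees that hang off the path to $v$ at $+$ nodes. If there are none, it is a single leaf $0$.
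- $\Phi^-$ is obtained from $\Phi$ by replacing the lowest $\max$ node strictly above $v$ with its child that is off the path to $v$. If there is no such node, $\Phi^-$ is omitted.

Each of these has at most $2s/3$ leaves. The plans of $\Phi$ that contain $v$ correspond to pairs of plans of $\Phi_v$ and $\Phi^+$, and their values add. The other plans correspond to the plans of $\Phi^-$. So $\mathrm{Opt}_\Phi$ is determined by the optimal plans of the three formulas, together with the three-way comparison between the best values of the two kinds of plans.

Decompose each of $d$ formulas in this way, keeping single leaves unchanged. Applying (4) to the at most $3d$ resulting formulas gives
$$M(s)\le3^d\binom{3d}{d}M(\lfloor2s/3\rfloor)\le\Big(\frac{81}4\Big)^d\Big(\frac{2s}3\Big)^{8d}\le s^{8d}.\qquad∎$$

**Corollary D.4.** *For affine maps $q_1,\dots,q_r:\mathbb R^d\to\mathbb R^m$, the tuple $(y^\star(q_i(\xi)))_{i\le r}$ takes at most $(rN^9)^d$ values.*

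*Proof.* By (1), $V_I\circ q_i$ is a formula with one leaf for each follower's move at or below $I$, so it has at most $N$ leaves. Its optimal plans determine the maximizers at $I$, and hence the action of $y^\star$ there. Apply Lemma D.3 to these formulas, of which there are at most $rN$. ∎

Call a fraction with denominator at most $Q$ a *$Q$-fraction*, where $Q\ge2$.

**Lemma D.5.** *Let $0\le\alpha<\beta\le2$ be $Q$-fractions. Let $\varphi$ be constant between consecutive $Q$-fractions in $[\alpha,\beta]$, and suppose that its values just after $\alpha$ and just before $\beta$ differ. Then a $Q$-fraction in $(\alpha,\beta)$ at which the two one-sided values differ can be found with $O(\log Q)$ evaluations. The evaluation points have bit-complexity $O(\log Q)$ and are not $Q$-fractions.*

*Proof.* Let $b$ be the least integer with $2^b>2Q^2$, and use the grid of odd multiples of $2^{-b}$. No grid point is a $Q$-fraction. Two distinct $Q$-fractions differ by at least $Q^{-2}$, so a grid point lies between them.

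Bisection on the grid finds two consecutive grid points in $(\alpha,\beta)$ with different values. Exactly one $Q$-fraction lies between them. It can be recovered in polynomial time by continued fractions (Schrijver, 1986, Chapter 6). ∎

## E On the running time of Algorithm 1

**Theorem E.1.** *For fixed $m$, Algorithm 1 runs in time polynomial in $N$, $L$, the encoding length of $\epsilon$, and the number of samples drawn.*

*Proof.* By the projection in the proof of Lemma 4.1, $X$ has at most $2^{m-1}$ vertices, so the chambers can be listed in polynomial time. All numbers have polynomial length. The auxiliary arrangement used in Step 3(a) has polynomially many hyperplanes in fixed dimension, so its cells can be enumerated. Step 3(b) is a linear program.

Only two other steps need comment. Step 2(c) of Algorithm 2 asks for integers $(a,a_0)$, bounded by $2K^2$ in absolute value, with $\langle a,v_{k-1}\rangle=a_0$ and $\langle a,e_k\rangle\ge1$. Step 1(c) of Algorithm 3 asks for an integer vector $a$, bounded by $K$ in absolute value, with $\langle a,p^{k,t}\rangle=0$ and $a_k\ge1$. Both are integer programs with at most $m+1$ variables. Integer programs with a fixed number of variables are solvable in polynomial time (Lenstra, 1983). ∎

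## F Extension to unknown chance probabilities

Suppose now that the leader knows only the tree, the bound $L$, and a positive lower bound $\rho_0\le\rho$. Each sample reveals the leaf and the leader's payoff there.

**Theorem F.1.** *In this setting, for all $\epsilon,\zeta\in(0,1)$, an $\epsilon$-optimal commitment can be learned with probability at least $1-\zeta$ from*
$$N^{O(m)}\Big(\frac L{\rho_0}+\frac1{\epsilon^2}\Big)\log\frac{2L}\zeta$$
*samples.*

*Proof.* The first phase never uses $u_\ell$. Let `Probe` return $(b_k(z)y(z))_{z\in Z}$ in place of $\omega(b_k,y)$. This multiplies all answers and all labels by one invertible diagonal matrix. The algorithm's decisions depend on answers and labels only through equality tests, so its sequence of probes is unchanged.

Let $n_{\mathrm p}=N^{O(m)}L$ bound the number of probes. Implement each probe with $\lceil(m/\rho_0)\ln(2Nn_{\mathrm p}/\zeta)\rceil$ samples, treating unseen leaves as having $y(z)=0$. Abort if a step cannot be carried out, or if the bound on the number of probes or on $|\mathcal C|$ is exceeded.

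By the proof of Lemma 4.9 and a union bound, all probes are correct with probability at least $1-\zeta/2$. In that event, $\mathcal C$ contains an optimal commitment.

Finally, sample each candidate $\lceil2\epsilon^{-2}\ln(4|\mathcal C|/\zeta)\rceil$ times, and return the one with the largest average payoff. By Hoeffding's inequality, all averages are within $\epsilon/2$ of their means with probability at least $1-\zeta/2$. ∎
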